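# MINIMAX RATES FOR THE VOLATILITY OF VOLATILITY IN A NONPARAMETRIC STOCHASTIC VOLATILITY MODEL

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Consider the stationary model $h_t=\exp(X_t/2\lambda)\xi_t$, $X_t=m(X_{t-1})+\eta_t$, where $\xi_t$ is a Gaussian white noise and the unknown function $m$ is stable and has Hölder regularity $k>0$ on an interval. We determine how well $\sigma_\eta^2=\mathrm{Var}(\eta_t)$ can be estimated. If the law of $\eta_t$ ranges over a nonparametric class, the minimax absolute error has order $(\ln n)^{-2k}$. If $\eta_t$ is Gaussian, with variance in a compact subinterval of $(0,\infty)$, it is $(\ln n)^{-2\gamma(k)+o(1)}$, where $\gamma(k)=2$ for $k\le1$, $\gamma(k)=2k$ for $1\le k\le2$ and $\gamma(k)=k+2$ for $k\ge2$. One estimator attains this exponent for every $k$. In contrast, the kernel deconvolution rate $(\ln n)^{-k}$ for $m$ cannot be improved, even for a known Gaussian innovation law. The main tool is a bound, with sharp exponent, on the width of a tube that polynomials of given size cannot separate from a Hölder graph.

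Key Words and Phrases: Stochastic volatility, Errors-in-variables, Variance estimation, Minimax lower bound, Markov inequality.

AMS Classifications: Primary 62G05; Secondary 62M05, 41A17.

## 1. Introduction

In the model of Taylor (1986), the log-volatility of an asset is a Gaussian linear autoregression. The variance $\sigma_\eta^2$ of its innovation, the volatility of volatility, measures how random the volatility is. When the linear map is replaced by an unknown function $m$, this parameter becomes hard to isolate. The log-volatility is seen only through a super smooth noise, so fine oscillations of $m$ resemble additional randomness.

Comte (2004) writes the nonparametric model as an autoregression with errors in variables. She adapts the estimator of Fan and Truong (1993) and obtains the rate $(\ln n)^{-k}$ for a function $m$ with $k$ derivatives. Optimality is inferred there from the lower bound for independent regression. She also proposes two plug-in estimators of $\sigma_\eta^2$, without a rate. For parametric $m$, see Dedecker, Samson and Taupin (2014).

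The work closest to our question is that of Delaigle and Hall (2011), who construct estimators of the error variance in independent errors-in-variables regression. Without measurement error, Wang *et al.* (2008) and Shen *et al.* (2020) obtain lower bounds by hiding part of the variance in an oscillating mean with matched moments, an idea that we borrow; see also Aronow and Lopatto (2026). The variance of a Gaussian convolution factor is studied by Matias (2002) and Butucea and Matias (2005). Kotekal (2024) shows that its minimax absolute error is $\ln\ln n/\ln n$ for bounded normal means. To our knowledge, the minimax rate for $\sigma_\eta^2$ in the stochastic volatility model was not known, and no rate faster than $(\ln n)^{-2k}$ was available.

We prove that $(\ln n)^{-2k}$ is the exact order when the innovation law is unknown. For Gaussian innovations, as in Taylor's model and in Comte's simulations, the minimax error is $(\ln n)^{-2\gamma(k)+o(1)}$, with

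$$\gamma(k)=\begin{cases}2,&0<k\le1,\\ 2k,&1\le k\le2,\\ k+2,&k\ge2.\end{cases}\tag{1}$$

In the case $k=2$ emphasized by Comte, the best errors are thus $(\ln n)^{-2}$ for $m$, $(\ln n)^{-4}$ for $\sigma^2_\eta$ with unknown innovation law, and $(\ln n)^{-8+o(1)}$ for $\sigma_\eta^2$ with Gaussian innovations. All our results assume Gaussian return shocks and the stability and regularity conditions of Section 2.2.

The exponent (1) comes from a problem about polynomials on curves. Our upper bound iterates a dimension count of the kind used for Bernstein inequalities on non-algebraic graphs, see Brudnyi (2016). Our lower bound builds graphs that polynomials treat as two-dimensional sets. A qualitative precedent is the smooth non-pluripolar curve of Diederich and Fornæss (1982).

Section 2 describes the model and the estimator, Section 3 states the results, and Section 4 contains the proofs.

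## 2. The Framework

2.1. **The model.** Let $\lambda>0$ be known and let $(\xi_t)$ be i.i.d. $\mathcal N(0,1)$, independent of the centered i.i.d. sequence $(\eta_t)$ and of the chain $(X_t)$. Put $\omega=\mathbb E\ln\xi_1^2$, $Y_t=\lambda(\ln h_t^2-\omega)$ and $\varepsilon_t=\lambda(\ln\xi_t^2-\omega)$. Then

$$X_t=m(X_{t-1})+\eta_t,\qquad Y_t=X_t+\varepsilon_t.\tag{2}$$

The chain is stationary. The signs of the $h_t$ carry no information, so the data are $Y_1,\dots,Y_{n+1}$. Throughout, $Z$ denotes a standard normal variable and $g^\star(t)=\int e^{itx}g(x)dx$.

2.2. **Stability and regularity assumptions.** For real $k>0$ let $\ell=\lceil k\rceil-1$ and

$$\|g\|_{k,I}=\max_{j\le\ell}\sup_I|g^{(j)}|+\sup_{x\ne x'\in I}\frac{|g^{(\ell)}(x)-g^{(\ell)}(x')|}{|x-x'|^{k-\ell}}.$$

Fix $0<a<1$, $B\ge1$ and $0<\sigma_-<\sigma_+$. We use three classes.

* $\mathcal M_k$ consists of the measurable $m$ with $|m(x)|\le a|x|+B$ on $\mathbb R$ and $\|m\|_{k,[-1,1]}\le B$.
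* $\mathcal G$ consists of the laws $\mathcal N(0,\sigma^2)$ with $\sigma_-\le\sigma\le\sigma_+$.
* $\mathcal U$ consists of the centered laws with $\mathbb E\eta^6\le1/\kappa$ and a density satisfying $\kappa e^{-u^2/\kappa}\le f_\eta(u)\le1/\kappa$.

The constant $\kappa>0$ is fixed so small that $\mathcal U$ contains the law of $\sigma Z+\zeta$ whenever $\sigma_-\le\sigma\le\sigma_+$ and $\zeta$ is centered, independent of $Z$ and bounded by 1. In particular $\mathcal G\subset\mathcal U$.

By a *linear model* we mean a pair $(m_0,\sigma_0)$, where $m_0$ is affine with slope in $[-a,a]$, $\|m_0\|_{k,[-1,1]}<B$ and $\sigma_-<\sigma_0<\sigma_+$. Then $m_0+g\in\mathcal M_k$ whenever $\|g\|_{k,\mathbb R}$ is small.

2.3. **The measurement error.** With $u=y/\lambda+\omega$, the density of $\varepsilon_t$ is $f_\varepsilon(y)=(2\pi)^{-1/2}\lambda^{-1}\exp(u/2-e^u/2)$. It is entire, it is bounded on $|\mathrm{Im}\,y|\le\lambda$, and

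$$\int|f_\varepsilon(y\pm i\lambda)|dy=(\cos1)^{-1/2},\qquad |f^\star_\varepsilon(t)|^2=\frac{|\Gamma(\frac12+i\lambda t)|^2}{\pi}=\frac1{\cosh\pi\lambda t}\ge e^{-\pi\lambda|t|}.\tag{3}$$

2.4. **The estimator.** For a probability measure $\mu$ on $\mathbb R^2$ put

$$\Psi_{\mu,\sigma}(t,s)=f_\varepsilon^\star(t)f_\varepsilon^\star(s)e^{-\sigma^2s^2/2}\mu^\star(t,s).$$

If $\eta_t\sim\mathcal N(0,\sigma^2)$ and $\mu_0$ is the law of $(X_0,m(X_0))$, then $\Psi_{\mu_0,\sigma}$ is the characteristic function of $(Y_0,Y_1)$. Let

$$\hat\Psi_n(t,s)=\frac1n\sum_{j=1}^ne^{itY_j+isY_{j+1}},\qquad\|\Psi\|_*=\iint|\Psi(t,s)|e^{-|t|-|s|}dt\,ds.$$

We take the largest Gaussian factor compatible with the data:

$$\hat\sigma_n^2=\sup\Big\{\sigma^2:\ \sigma_-\le\sigma\le\sigma_+,\ \inf_\mu\|\Psi_{\mu,\sigma}-\hat\Psi_n\|_*<n^{-1/4}\Big\},\tag{4}$$

with $\sup\emptyset=\sigma_-^2$. The infimum is over all probability measures on $\mathbb R^2$. It is nondecreasing in $\sigma$ and continuous in the data, so (4) is measurable. The estimator uses none of $k$, $a$, $B$. Identifying a variance as that of the largest Gaussian factor is a familiar principle in one dimension, see Matias (2002).

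## 3. Results

Write $\mathcal R_n(\Theta)=\inf_{\hat s}\sup_\Theta\mathbb E|\hat s-\sigma_\eta^2|$, where the infimum is over all estimators.

3.1. **Gaussian innovations.**

**Theorem 3.1.** *For every $k>0$, with $\gamma(k)$ given by (1),*

$$\mathcal R_n(\mathcal M_k\times\mathcal G)=(\ln n)^{-2\gamma(k)+o(1)}.$$

*More precisely:*

*(i) For large $n$, the estimator (4) satisfies*

$$\sup_{\mathcal M_k\times\mathcal G}\mathbb E|\hat\sigma_n^2-\sigma_\eta^2|\le(\ln n)^{-2\gamma(k)}\exp\big(C\sqrt{\ln\ln n\,\ln\ln\ln n}\big).$$

*(ii) For each $\epsilon>0$ and large $n$, $\mathcal R_n(\mathcal M_k\times\mathcal G)\ge(\ln n)^{-2\gamma(k)-\epsilon}$. This remains true if the parameters are restricted to $\|m-m_0\|_{k,\mathbb R}\le\epsilon$ and $|\sigma_\eta-\sigma_0|\le\epsilon$, for any linear model $(m_0,\sigma_0)$.*

We do not determine the factor $(\ln n)^{o(1)}$.

3.2. **Innovations of unknown law.**

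**Theorem 3.2.** *For every $k>0$ there are $c,C>0$ such that, for large $n$,*

$$c(\ln n)^{-2k}\le\mathcal R_n(\mathcal M_k\times\mathcal U)\le C(\ln n)^{-2k}.$$

Since $\gamma(k)>k$, normality always improves the rate. For $k\ge2$ it adds exactly four to the exponent.

3.3. **Two other results.** Normality does not help in estimating $m$. The next proposition gives, within the autoregressive model, the lower bound corresponding to Comte's rate.

**Proposition 3.3.** *Let $k>0$ and $|x_0|\le1$, and let the innovation law be a known element of $\mathcal G$. For some $c>0$,*

$$\liminf_{n\to\infty}\ \inf_{\hat m}\sup_{m\in\mathcal M_k}\mathbb P\big(|\hat m(x_0)-m(x_0)|\ge c(\ln n)^{-k}\big)\ge\tfrac12 .$$

*The same holds for the error in $\mathbb L_2[-1,1]$.*

We now state the geometric result behind Theorem 3.1. For a real polynomial $P(x,y)$, let $|P|_1$ be the sum of the absolute values of its coefficients. The *size* of $P$ is $\max(\deg P,\ln|P|_1)$. It is subadditive under products. Put $\|P\|_m=\max_{|x|\le1}|P(x,m(x))|$.

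Say that $m$ is *$(N,\delta)$-thick* if every $P$ of size at most $N$ with $\|P\|_m\le1$ satisfies $|P|\le2$ on the tube

$$\{(x,m(x)+u):\ |x|\le\tfrac12,\ |u|\le\delta\}.$$

**Theorem 3.4.** *There is $C=C(k,B)$ with the following property. If $\|m\|_{k,[-1,1]}\le B$, $N\ge C$, $0<\delta\le1$ and $m$ is $(N,\delta)$-thick, then*

$$\delta\le N^{-\gamma(k)}\exp\big(C\sqrt{\ln N\ln\ln N}\big).$$

The exponent is best possible: by Section 4.3, a larger one would contradict Theorem 3.1(ii).

## 4. Proofs

We write $\gamma=\gamma(k)$. Constants $c,C>0$ may change from line to line and are uniform over the classes. The mean of a $2\pi$-periodic function $f$ is denoted by $\langle f\rangle$.

### 4.1. Basic inequalities

*Mixing.* We use Harris' theorem as given by Hairer and Mattingly (2011). Suppose a Markov kernel $\Pi$ satisfies $\Pi V\le aV+K$ with $V\ge0$ and $a<1$. Suppose also that $\Pi(x,\cdot)\ge\epsilon\nu$ on $\{V\le R\}$, for a probability $\nu$ and some $R>2K/(1-a)$. Then there is a unique invariant law $\pi$, and

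$$\|\Pi^j(x,\cdot)-\pi\|_{TV}\le C(1+V(x))e^{-cj},\tag{5}$$

with constants depending only on $a,K,R,\epsilon$.

This applies uniformly on $\mathcal M_k\times\mathcal U$ with $V(x)=|x|$. Iterating $\|X_{t+1}\|_6\le a\|X_t\|_6+C$ gives $\mathbb EX_0^6\le C$. Since $f_X(x)=\mathbb Ef_\eta(x-m(X_0))$, we obtain

$$f_X\le C\ \text{ on }\mathbb R,\qquad f_X\ge c\ \text{ on }[-1,1].\tag{6}$$

By (5) the mixing coefficients decay geometrically. The covariance inequality of Davydov (1970) then gives

$$\mathrm{Var}\Big(\frac1n\sum_{j=1}^n\phi(Y_j,Y_{j+1})\Big)\le\frac Cn\|\phi(Y_0,Y_1)\|_3^2.\tag{7}$$

*Polynomials.* Markov's inequality states that $\max|p'|\le D^2d^{-1}\max|p|$ for a polynomial of degree $D$ on an interval of length $2d$. It implies that, for $Q$ of degree $D\ge1$ and a square $S$ with sides parallel to the axes,

$$\max_S|Q|\le CD^4|S|^{-1}\int_S|Q|.\tag{8}$$

A trigonometric polynomial $f$ of degree at most $D\ge1$ satisfies Bernstein's inequalities $\|f'\|_\infty\le D\|f\|_\infty$ and $|f(z)|\le e^{D|\mathrm{Im}\,z|}\|f\|_\infty$. It also satisfies

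$$\|f\|_{k,\mathbb R}\le CD^k\|f\|_\infty,\qquad\|f\|_\infty^2\le(2D+1)\langle |f|^2\rangle.\tag{9}$$

### 4.2. Proof of Theorem 3.4

Assume that $m$ is $(N,\delta)$-thick. We first show that smaller polynomials are bounded on a much wider tube.

**Lemma 4.1.** *There is $c_1\in(0,1)$ such that, if $P$ has size at most $D\in[1,c_1N]$ and $\|P\|_m\le1$, then*

$$|P(x,m(x)+u)|\le3\quad\text{for }|x|\le\tfrac14,\ |u|\le\delta_D:=\min(1,c_1\delta N^2/D^2).$$

**Proof.** Fix $|x_0|\le1/4$ and let $Q=P\cdot(1-(x-x_0)^2/4)^{\lceil C_1D\rceil}$. For $|x|\le1$ and $|u|\le1$ we have $|P(x,m(x)+u)|\le(e(B+1))^D$. We can therefore choose $C_1$ so that

$$|Q(x,m(x)+u)|\le1\quad\text{for }\tfrac12\le|x|\le1,\ |u|\le1.\tag{10}$$

Let $M(u)=\max\big(1,\max_{|x|\le1}|Q(x,m(x)+u)|\big)$, so that $M(0)=1$. For $|u|\le1$, the polynomial $Q_u(x,y)=Q(x,y+u)/M(u)$ has size at most $CD$, and $\|Q_u\|_m\le1$.

The Chebyshev polynomial $T_j$ satisfies $|T_j|_1\le3^j$, so $T_j\circ Q_u$ has size at most $C_2jD$. Take $j=\lfloor N/(C_2D)\rfloor$. Thickness gives $|T_j\circ Q_u|\le2$ on the tube. Since $|T_j(z)|\ge1+j^2(|z|-1)$ for real $|z|\ge1$, we get $|Q_u|\le1+j^{-2}$ there. Together with (10), this gives

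$$M(u')\le(1+j^{-2})M(u)\quad\text{if }|u|,|u'|\le1\text{ and }|u-u'|\le\delta.$$

After $j^2$ steps, $M(u)\le e$ for $|u|\le\min(1,j^2\delta)$. Finally, $Q=P$ on the line $x=x_0$. □

Apply the lemma to $P=4(y-m(0))(1-x^2)^L$, where $L=L(k,B)$ is so large that $\|P\|_m\le1$. Its size is bounded by a constant $D$, and $P(0,m(0)+1)=4$. Thus $\delta_D<1$, that is,

$$\delta\le CN^{-2}.\tag{11}$$

This proves the theorem for $k\le1$.

Now let $k>1$, so that $\gamma=k+\min(k,2)$. We may assume $\delta\ge N^{-\gamma}$. Define $\alpha$ by $\alpha^k=\delta N^{\min(k,2)}$. By (11), $\alpha\le C$. Also $(\alpha/D)^k\le\delta N^2/D^2$ for $1\le D\le N$. Hence, for a small constant $c_2$,

$$c_2\alpha\le\tfrac18,\qquad B(c_2\alpha/D)^k\le\delta_D\quad(1\le D\le N).\tag{12}$$

Put

$$J=\big\lceil e^{\sqrt{\ln N\ln\ln N}}\big\rceil,\quad r=4\lceil(\gamma+6)J\ln N\rceil,\quad D_i=128(2r)^i,\quad\rho_i=\frac{c_2\alpha}{128(10r)^{i+1}}.$$

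Let $p_x$ be the Taylor polynomial of $m$ of degree $\ell$ at $x$. We construct polynomials that concentrate on small parts of the graph while their slopes stay under control.

**Lemma 4.2.** *Let $N$ be large and $D_i\le c_1N$. There is a polynomial $G_i$ of size at most $D_i$ with $\|G_i\|_m=1$ such that:*

*(a) the set $E_i=\{x\in[-1,1]:|G_i(x,m(x))|>1/2\}$ lies in $[-1/8,1/8]$ and has measure $|E_i|\le(8/J^2)^i$;*

*(b) $|G_i(z,p_x(z))|\le6$ for real $|x|\le1/8$ and complex $z$ with $|z-x|\le\rho_i$.*

**Proof.** Take $G_0=(1-x^2)^{64}$. Suppose that $G_i$ has been constructed and $D_{i+1}\le c_1N$.

*Step 1: coefficients.* We claim that

$$|P|_1\le e^{r/4}\|G_i^rP\|_m\quad\text{whenever }\deg P\le J.\tag{13}$$

Otherwise there is such a $P$ with $|P|_1=e^{r/4}$ and $\|G_i^rP\|_m<1$. The size of $G_i^rP$ is at most $rD_i+r/4\le D_{i+1}$. So both $G_i$ and $G_i^rP$ are bounded by 2 on the tube.

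Let $z^*$ be a point of the graph where $|G_i|=1$. By (a), the tube contains the square with center $z^*$ and half-side $\delta/(2B)$. On this square Markov's inequality gives $|\nabla G_i|\le CN^{\gamma+2}$. On the concentric square of half-side $N^{-\gamma-4}$ we therefore have $|G_i|^r\ge1/2$, and hence $|P|\le4$.

Repeated use of Markov's inequality bounds the derivatives of $P$ of order $j$ at $z^*$ by $4(J^2N^{\gamma+4})^j$. Since $J=N^{o(1)}$, Taylor's formula yields $|P|_1\le N^{(\gamma+5)J}<e^{r/4}$. This contradiction proves (13).

*Step 2: concentration.* By (13), $\|\cdot\|_m$ is a norm on $\mathcal W=\{G_i^rP:\deg P\le J\}$, a space of dimension at least $J^2/2$. If $F\in\mathcal W$ and $\|F\|_m=1$, then $F$ has size at most $D_{i+1}$, and

$$|F(x,m(x))|\le2^{-r}e^{r/4}B^J\le\tfrac12\quad\text{for }x\in[-1,1]\setminus E_i.\tag{14}$$

Restriction to the graph over the open set $E_i$ thus embeds $\mathcal W$ in $\mathbb L_2(E_i)$. Let $(\phi_j)$ be an orthonormal basis of the image. There is $x'\in E_i$ with $\sum_j\phi_j(x')^2\ge J^2/(2|E_i|)$.

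Let $G_{i+1}$ be the element of $\mathcal W$ proportional to $\sum_j\phi_j(x')\phi_j$ with $\|G_{i+1}\|_m=1$. Then

$$\int_{E_i}G_{i+1}(x,m(x))^2dx\le\Big(\sum_j\phi_j(x')^2\Big)^{-1}\le2|E_i|/J^2.$$

By (14), $E_{i+1}\subset E_i$. Hence $|E_{i+1}|\le8|E_i|/J^2$, which proves (a).

*Step 3: complex growth.* Fix $|x|\le1/8$ and let $f(z)=G_{i+1}(z,p_x(z))$. On the disc $|z-x|\le\rho_i$, property (b) and (13) give

$$|f|\le6^re^{r/4}(2B)^J\le e^{3r}.$$

On the real diameter of this disc we have $|z|\le1/4$ and, by (12), $|p_x(z)-m(z)|\le B\rho_i^k\le\delta_{D_{i+1}}$. Lemma 4.1 gives $|f|\le3$ there.

In either half-disc, the harmonic measure of the semicircle at $z$ is at most $\frac4\pi\arctan(|z-x|/\rho_i)\le2|z-x|/\rho_i$. Since $\ln|f|$ is subharmonic, $|f(z)|\le3e^{0.6}<6$ when $|z-x|\le\rho_i/(10r)=\rho_{i+1}$. This proves (b). □

We now finish the proof of the theorem. Because $\ell\ge1$, the derivative of $x\mapsto G_i(x,m(x))$ equals that of $z\mapsto G_i(z,p_x(z))$ at $z=x$. By (b) and Cauchy's inequality, it is bounded by $6/\rho_i$ on $[-1/8,1/8]$. Within this interval $|G_i(x,m(x))|$ passes from 1 to $1/2$. Therefore

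$$\rho_i/12\le|E_i|\le(8/J^2)^i.$$

Take the largest $i$ with $D_i\le c_1N$. Then $(2r)^{-i}\le Cr/N$ and $i\le\ln N/\ln J$. Since $r/J\le C\ln N$,

$$\alpha\le Cr\Big(\frac{80r}{J^2}\Big)^i\le\frac{Cr^2}N\Big(\frac{160r^2}{J^2}\Big)^i\le N^{-1}\exp\big(C\sqrt{\ln N\ln\ln N}\big).$$

The theorem follows from $\delta=\alpha^kN^{-\min(k,2)}$. □

### 4.3. Proof of Theorem 3.1(i)

Let $N=\lfloor\ln n/(\ln\ln n)^3\rfloor$, and let $\delta$ be twice the bound of Theorem 3.4. For large $n$ we have $N^{-\gamma}\le\delta\le1$, and $m$ is not $(N,\delta)$-thick. Write $\sigma=\sigma_\eta$.

By (7), the event $\|\hat\Psi_n-\Psi_{\mu_0,\sigma}\|_*<n^{-1/4}$ has probability at least $1-Cn^{-1/4}$. On this event $\hat\sigma_n^2\ge\sigma^2$. It suffices to show that $\hat\sigma_n^2\le\sigma^2+4\delta^2$ on the same event.

Suppose not. Then there are $v\ge4\delta^2$ and a probability $\mu$ such that the convolution $\nu$ of $\mu$ with the law of $(0,\sqrt vZ)$ satisfies

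$$\|\Psi_{\nu,\sigma}-\Psi_{\mu_0,\sigma}\|_*\le2n^{-1/4}.\tag{15}$$

We show that this makes $m$ thick. Let $P$ have size at most $N$ with $\|P\|_m\le1$, and let $|x_0|\le1/2$. Set

$$F(x,y)=P(x,y)^{2q}\exp\Big(-C_1qN(x-x_0)^2-\frac{y^2}{16\sigma_+^2}\Big),\qquad q=\lceil C_0\ln N\rceil.$$

For $|x|\ge1$ we have $|P(x,m(x))|\le(e(B+1)|x|)^N$ and $(x-x_0)^2\ge x^2/4$. So for $C_1=C_1(B)$ large, $0\le F\le1$ on the whole graph of $m$.

In the Fourier integral of $F^j$, $j=1,2$, shift $x$ by $i(1+\pi\lambda)\,\mathrm{sign}(t)$ and $y$ by $8i\sigma_+^2s/j$. Using $(1+|u|)^D\le(C_\epsilon D)^De^{\epsilon u^2}$ for the polynomial factor, we find

$$|(F^j)^\star(t,s)|\le\exp\big(CN\ln^2N-(1+\pi\lambda)|t|-\sigma_+^2s^2\big).$$

Now $N\ln^2N=o(\ln n)$. Parseval's formula, (3) and (15) give, for large $n$,

$$\sup_{u\in\mathbb R}\Big|\int F^j(x,y+u)\,d(\nu-\mu_0)\Big|\le n^{-1/4+o(1)}\le1,\qquad j=1,2.\tag{16}$$

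In particular $\int F^2d\nu\le2$. The likelihood ratio of $\mathcal N(u,v)$ to $\mathcal N(0,v)$ has second moment $e^{u^2/v}$. By (16) and the Cauchy–Schwarz inequality, for $|u|\le2\delta$,

$$\int F(x,m(x)+u)f_X(x)dx\le1+e^{u^2/2v}\Big(\int F^2d\nu\Big)^{1/2}\le4.\tag{17}$$

Fix $|u_0|\le\delta$. Let $S$ be the square with center $(x_0,m(x_0)+u_0)$ and half-side $N^{-C_2}$, where $C_2=1+\gamma/\min(k,1)$. For large $N$ it lies in $\{|x|\le1,\ |y-m(x)|\le2\delta\}$, and the exponential factor in $F$ is at least $c$ on it.

Integrating (17) in $u$ and using (6) gives $\int_SP^{2q}\le C$. By (8),

$$|P(x_0,m(x_0)+u_0)|^{2q}\le C(qN)^4N^{2C_2}\le2^{2q},$$

provided $C_0$ was chosen large enough in terms of $C_2$. So $m$ is $(N,\delta)$-thick, a contradiction. □

### 4.4. Comparison of two hidden chains

Let $\mathcal P_N$ be the space of real functions $P(x,y)=\sum_{l=0}^Na_l(x)y^l$, where the $a_l$ are trigonometric polynomials of degree at most $N$.

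**Lemma 4.3.** *There are $A_0,C_*>0$ with the following property. Let $m_0$ be affine with slope in $[-a,a]$, and let $\sigma\in[\sigma_-,\sigma_+]$. Let $g_1,g_2$ be real trigonometric polynomials bounded by $A_0$. Let $\zeta$ be centered and independent of $Z$, and either bounded by $A_0$ or Gaussian with variance at most $A_0^2$. Suppose that*

$$\mathbb E\langle P(x,g_1(x)+\zeta)\rangle=\langle P(x,g_2(x))\rangle\quad\text{for all }P\in\mathcal P_N,\tag{18}$$

*where $N\ge C_*\ln n$. Suppose also that the models $(m_0+g_1,\ \sigma Z+\zeta)$ and $(m_0+g_2,\ \sigma Z)$ belong to $\mathcal M_k\times\mathcal U$. Then the two laws of $(Y_1,\dots,Y_{n+1})$ are at total variation distance at most $C/n$.*

**Proof.** Split the Gaussian part $\sigma Z_t$ of each innovation into two independent variables with the density $\varphi$ of $\mathcal N(0,\sigma^2/2)$. Let $W_t$ be $X_t$ minus the second of these. Put $V_1=g_1+\zeta$ and $V_2=g_2$. Given $(W_s,Y_{s-1})_{s\le t}$ with $W_t=w$, the pair $(Y_t,W_{t+1})$ has in model $i$ the density

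$$q_i(y,w')=\int\varphi(x-w)f_\varepsilon(y-x)\,\mathbb E\varphi\big(w'-m_0(x)-V_i(x)\big)dx.$$

Expanding the last factor gives $q_1-q_2=\sum_{l\ge1}\int F_l(x,y,w')d_l(x)dx$, where

$$F_l=\frac{(-1)^l}{l!}\varphi(x-w)f_\varepsilon(y-x)\varphi^{(l)}(w'-m_0(x)),\qquad d_l=\mathbb EV_1^l-V_2^l.$$

Each $d_l$ is a trigonometric polynomial bounded by $(CA_0)^l\sqrt{l!}$. By (18), its $j$-th Fourier coefficient vanishes when $l\le N$ and $|j|\le N$.

Cauchy's formula on circles of radius $\sqrt l$ gives $\int|\varphi^{(l)}(u+is)|du\le C^l\sqrt{l!}$ for $|s|\le\lambda$. Moving the $x$-integral to $\mathbb R\pm i\lambda$ and using (3), we get

$$\iint\Big|\int F_l(x,y,w')e^{ijx}dx\Big|\,dy\,dw'\le\frac{C^l}{\sqrt{l!}}e^{-\lambda|j|}.$$

For $A_0$ small, these bounds justify the expansion and show that, uniformly in $w$,

$$\iint|q_1-q_2|\le\sum_{\max(l,|j|)>N}(CA_0)^le^{-\lambda|j|}\le Ce^{-cN}.$$

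Start both chains from $W_{-n}=0$ and couple them step by step. Their observations up to time $n+1$ differ with probability at most $Cne^{-cN}$. By (5), replacing this start by the stationary one changes each law of $(Y_1,\dots,Y_{n+1})$ by at most $Ce^{-cn}$. It remains to take $C_*$ large. □

### 4.5. Proof of Theorem 3.1(ii)

It suffices to construct the perturbations for $k\ge1$. Indeed, for $k<1$ we have $\gamma(k)=\gamma(1)$ and $\|g\|_{k,\mathbb R}\le C\|g\|_{1,\mathbb R}$.

Fix an integer $q\ge2$, on which constants may now depend. Let $b$ be a large integer, and put

$$N=b^q,\qquad\delta=N^{-\gamma}b^{-3k}.$$

#### 4.5.1. A graph with a Markov inequality

**Lemma 4.4.** *For large $b$ there are a real trigonometric polynomial $g$ of degree at most $N^3$ and a positive integer $\Omega\le N^3$, with $\|g\|_{k,\mathbb R}\le C$ and $\delta\Omega^k\le1$, such that the following holds. For $P\in\mathcal P_N$, writing $\|P\|=\max_x|P(x,g(x))|$,*

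$$\delta\|\partial_yP\|\le b^{-1}\|P\|,\tag{19}$$

$$|\langle P(x,g(x))e^{ij\Omega x}\rangle|\le e^{-\sqrt b}\|P\|\qquad(j\in\mathbb Z,\ 1\le|j|\le b/4).\tag{20}$$

**Proof for $k\ge2$.** Take $D=Nb$, $g=D^{-k}\cos Dx$ and $\Omega=2N$. Let $M$ be the maximum of $|P|$ on the strip $|y|\le D^{-k}$. On the strip, $|\partial_xP|\le NM$ and $|\partial_yP|\le N^2D^kM$.

Every point of the strip is within horizontal distance $\pi/D$ of the graph, so $\|P\|\ge M/2$. This gives (19). The frequencies of $P(x,g(x))$ lie within $N$ of the multiples of $Nb$, so the left side of (20) is zero.

**Proof for $1\le k<2$.** Take

$$D_j=b^{2j-1},\qquad g_{[j]}(x)=\sum_{i=1}^jD_i^{-k}\cos D_ix,\qquad g=g_{[q+1]},\qquad\Omega=N^2b^2.$$

The stated bounds on $g$ and $\Omega$ are immediate. For $P\ne0$ let $P_j(x,w)=P(x,g_{[j-1]}(x)+D_j^{-k}w)$, and let $M_j$ be the maximum of $|P_j|$ on $\mathbb R\times[-1,1]$. We have

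$$P_{j+1}(x,w)=P_j(x,\cos D_jx+b^{-2k}w).\tag{21}$$

Consider the ellipses

$$\mathcal E_t=\{\cos\theta:|\mathrm{Im}\,\theta|\le t\}=\{w:|w-1|+|w+1|\le2\cosh t\}.$$

Define $t_0>0$ by $\cosh t_0=\pi b^{2k}$. Put $L=9(t_0+1)=O(\ln b)$ and $K_j=2N(L/b)^{j-1}$. We prove by induction that, for $0\le t\le1$,

$$|P_j(x,w)|\le e^{tK_j}M_j\quad\text{if }|\mathrm{Im}\,x|\le tb/D_j\text{ and }w\in\mathcal E_t.\tag{22}$$

The case $t=1$ implies the others. To see this, apply the three lines theorem to

$$z\mapsto P_j\big(\mathrm{Re}\,x+z\,\mathrm{Im}\,x/t,\ \cos(\mathrm{Re}\,\theta+z\,\mathrm{Im}\,\theta/t)\big)$$

on $0\le\mathrm{Im}\,z\le1$, and evaluate at $z=it$. For $j=1$, (22) is Bernstein's inequality for $P_1(x,\cos\theta)$ in each variable.

Assume (22) for $j$. With $t=9/b$ it reads

$$|P_j(x,w)|\le e^{9K_j/b}M_j\quad\text{if }|\mathrm{Im}\,x|\le9/D_j\text{ and }w\in\mathcal E_{9/b}.\tag{23}$$

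Let $|\mathrm{Im}\,x|\le b/D_{j+1}=1/(bD_j)$ and $w\in\mathcal E_1$. Then $\cos D_jx\in\mathcal E_{1/b}$. Also $|b^{-2k}w|\le2b^{-2}$, because $k\ge1$. The sum of these two numbers lies in $\mathcal E_{9/b}$. By (21) and (23),

$$|P_{j+1}(x,w)|\le e^{9K_j/b}M_j.\tag{24}$$

It remains to compare $M_j$ with $M_{j+1}$. Let $(x_0,w_0)$ be a point where $M_j$ is attained. Choose a real $x_1$ with $|x_1-x_0|\le\pi/D_j$ and $\cos D_jx_1=w_0$. Set

$$f(u)=P_j(x_1+b^{-2k}D_j^{-1}\cos u,\ w_0).$$

For real $u$, (21) gives $|f(u)|\le M_{j+1}$. For $|\mathrm{Im}\,u|\le t_0+1$ we have $|\cos u|\le e\pi b^{2k}<9b^{2k}$, so $|f(u)|\le e^{9K_j/b}M_j$ by (23). Finally, $|f(u_0)|=M_j$ for some $u_0$ with $0\le\mathrm{Im}\,u_0\le t_0$. The three lines theorem gives

$$M_j\le e^{9t_0K_j/b}M_{j+1}.$$

Together with (24), this is (22) for $j+1$ and $t=1$. The induction is complete.

Now write $D=D_{q+1}=N^2b$, $M=M_{q+1}$ and $K=K_{q+1}=2L^q=O(\ln^qb)$. Taking $t=1/K$ in (22),

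$$|P_{q+1}|\le eM\quad\text{for }|\mathrm{Im}\,x|\le b/(KD),\ w\in\mathcal E_{1/K}.$$

By Cauchy's inequality, on $\mathbb R\times[-1,1]$ we have $|\partial_xP_{q+1}|\le eKDM/b$ and $|\partial_wP_{q+1}|\le2eK^2M$. As in the first case, the first bound gives $\|P\|\ge M/2$. The second then gives $\delta\|\partial_yP\|\le4eK^2b^{-2k}\|P\|$, which implies (19).

Lastly, $P(x,g(x))=P_{q+1}(x,\cos Dx)$ is bounded by $2e\|P\|$ for $|\mathrm{Im}\,x|\le1/(KD)$. Its Fourier coefficients at frequencies of modulus at least $\Omega=bD$ are therefore at most $2e\,e^{-b/K}\|P\|$. This proves (20). □

By (19), $\|P\|=0$ forces every $y$-derivative of $P$ to vanish on the graph. So $\|\cdot\|$ is a norm on $\mathcal P_N$.

#### 4.5.2. Approximate matching

Fix $R=2\lceil q(\gamma+6k)+3k\rceil$ and put $\vartheta=b^{-R/2}$. Then $\vartheta\le\delta N^{-6k}$.

There are real trigonometric polynomials $H_1,H_2$ and a number $\tau>0$, depending only on $R$, such that

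$$e_l:=\mathbb E(H_1+\sqrt\tau Z)^l-H_2^l\quad\text{has mean zero for }l\le R.\tag{25}$$

To construct them, let $H_i(x)=\sum_{j=1}^R\sqrt{u_{ij}}\cos((2R+1)^jx)$. For uniform $x$, its first $R$ moments are those of $\sum_j\sqrt{u_{ij}}\cos U_j$ with independent uniform angles $U_j$. The odd cumulants of this sum vanish. Its cumulant of order $2p$ is a fixed multiple of $\sum_ju_{ij}^p$, the multiple being $1/2$ for $p=1$.

The map $u\mapsto(\sum_ju_j^p)_{1\le p\le R}$ is a local diffeomorphism at $u_1=(1,\dots,R)$. So, for some $\tau>0$, there is a positive vector $u_2$ whose first power sum is larger by $2\tau$ and whose other power sums are unchanged. This proves (25).

Set $G_i(x)=g(x)+\delta H_i(\Omega x)$, so that $\|G_i\|_{k,\mathbb R}\le C$. Let $\mathcal S=\partial_y\mathcal P_N\subset\mathcal P_N$. For $S=\partial_yP$ define

$$\Lambda(S)=\mathbb E\langle P(x,G_1+\delta\sqrt\tau Z)\rangle-\langle P(x,G_2)\rangle=\sum_{l=1}^N\frac{\delta^l}{l!}\big\langle\partial_y^{l-1}S(x,g(x))\,e_l(\Omega x)\big\rangle.$$

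By (19), $\delta^l\|\partial_y^{l-1}S\|\le b^{-l}\|S\|$. The terms with $l\le R$ total at most $Ce^{-\sqrt b}\|S\|$, by (20) and (25). Since $|e_l|\le C^l\sqrt{l!}$, the others total at most $Cb^{-R-1}\|S\|$. Hence, for large $b$,

$$|\Lambda(S)|\le\vartheta^2\|S\|.\tag{26}$$

#### 4.5.3. Exact matching

On $\mathcal S$ put

$$\|S\|'=\max_x|S(x,G_2(x))|,\qquad(S,Q)=\langle S(x,G_2)Q(x,G_2)\rangle.$$

By Taylor's formula and (19), for $|u|\le C\delta$ and $P\in\mathcal P_N$,

$$|P(x,g(x)+u)-P(x,g(x))|\le(e^{C/b}-1)\|P\|.$$

Applying this to $S$ and to $\partial_yS$ gives, for large $b$,

$$\|S\|\le2\|S\|',\qquad|\partial_yS(x,G_2(x)+u)|\le\|S\|'/\delta\quad(|u|\le\delta).\tag{27}$$

The trigonometric polynomial $S(x,G_2(x))$ has degree at most $CN^4$. By (9), $\|S\|'^2\le N^5(S,S)$. In particular $(\cdot,\cdot)$ is an inner product.

For $Q\in\mathcal S$ with $\|Q\|'\le\vartheta$, let $\psi_Q(x)=Q(x,G_2(x))$. Define a linear form $\Lambda_Q$ on $\mathcal S$ by

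$$\langle P(x,G_2+\psi_Q)-P(x,G_2)\rangle=(S,Q)+\Lambda_Q(S),\qquad S=\partial_yP.$$

By (27), $|\Lambda_Q(S)|\le\vartheta^2\|S\|'/\delta$. Let $\Phi(Q)\in\mathcal S$ represent $\Lambda-\Lambda_Q$ for the inner product. Testing against $S=\Phi(Q)$ and using (26), we get

$$\|\Phi(Q)\|'\le3N^5\vartheta^2/\delta\le\vartheta.$$

The map $\Phi$ is continuous, so by Brouwer's theorem it has a fixed point $Q$ in this ball. For that $Q$,

$$\langle P(x,G_2+\psi_Q)\rangle=\mathbb E\langle P(x,G_1+\delta\sqrt\tau Z)\rangle\quad\text{for all }P\in\mathcal P_N.$$

Moreover $\|\psi_Q\|_{k,\mathbb R}\le CN^{4k}\vartheta\le1$ by (9).

The space $\mathcal P_N$ is invariant under rescaling of $y$. Therefore (18) holds with

$$g_1=G_1/b,\qquad g_2=(G_2+\psi_Q)/b,\qquad\zeta\sim\mathcal N(0,v),\qquad v=\tau\delta^2/b^2,$$

and $\|g_i\|_{k,\mathbb R}\le C/b$.

Take $b=\lceil(C_*\ln n)^{1/q}\rceil$ and a linear model $(m_0,\sigma_0)$. For large $n$, the models

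$$(m_0+g_1,\ \mathcal N(0,\sigma_0^2+v))\quad\text{and}\quad(m_0+g_2,\ \mathcal N(0,\sigma_0^2))$$

lie in $\mathcal M_k\times\mathcal G$ and in the prescribed neighborhood. By Lemma 4.3, the total variation distance between their observation laws tends to zero. Le Cam's two-point inequality bounds the minimax risk below by

$$(1-o(1))\,v/4\ge c(\ln n)^{-2\gamma-(6k+2)/q}.$$

Since $q$ is arbitrary, the result follows. □

### 4.6. Proofs of Theorem 3.2 and Proposition 3.3

*Lower bounds.* Let $N=\lceil C_*\ln n\rceil$, $A=cN^{-k}$ and $g(x)=A\cos((N+1)(x-x_0))$. For $c$ small, $\pm g\in\mathcal M_k$. The frequencies of $g^l$ are multiples of $N+1$, and $\langle g^l\rangle=\mathbb E(A\cos U)^l$ for a uniform angle $U$.

Thus (18) holds with $g_1=0$, $g_2=g$ and $\zeta=A\cos U$. The innovation variances differ by $A^2/2$. Lemma 4.3 with $m_0=0$ gives the lower bound of Theorem 3.2.

Condition (18) also holds with $g_1=-g$, $g_2=g$ and $\zeta=0$. These two functions differ by $2A$ at $x_0$ and by at least $cA$ in $\mathbb L_2[-1,1]$. This proves Proposition 3.3.

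*Upper bound of Theorem 3.2.* Let $d=2\lceil k\rceil+4$, $K(x)=(\sin(x/d)/(x/d))^d$, $T=\ln n/(2\pi\lambda)$ and $w(x)=TK(Tx)\ge0$. Let $\mathcal Q$ be the set of polynomials of degree at most $\ell$ with coefficients in $[-B,B]$. Put $S_0=\mathbb Ew(X_0)$, which lies in $[c,C]$ by (6), and

$$S(p)=\mathbb E\big[w(X_0)(X_1-p(X_0))^2\big]=\sigma_\eta^2S_0+\mathbb E\big[w(X_0)(m-p)^2(X_0)\big].$$

The Taylor polynomial $p$ of $m$ at 0 belongs to $\mathcal Q$. It satisfies $|m-p|\le B|x|^k$ on $[-1,1]$ and $|m-p|\le C|x|^{\lceil k\rceil}$ elsewhere. By (6),

$$0\le\min_{p\in\mathcal Q}S(p)/S_0-\sigma_\eta^2\le CT^{-2k}.\tag{28}$$

Both $S_0$ and $S(p)$ are combinations, with bounded coefficients, of the moments $\mathbb E[w_i(X_0)X_1^j]$, where $w_i(x)=x^iw(x)$, $i\le2\ell$ and $j\le2$. Each $w_i^\star$ is bounded and supported in $[-T,T]$. Define

$$\tilde w_i(y)=\frac1{2\pi}\int e^{-\mathrm ity}\frac{w_i^\star(t)}{f_\varepsilon^\star(-t)}dt.$$

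Then $\mathbb E\tilde w_i(x+\varepsilon_0)=w_i(x)$, and $|\tilde w_i|\le CTn^{1/4}$ by (3).

Estimate the moments by averaging $\tilde w_i(Y_t)$ multiplied by $1$, $Y_{t+1}$ or $Y_{t+1}^2-\mathbb E\varepsilon_0^2$. These estimators are unbiased. By (7), their errors are all at most $n^{-1/8}$, except with probability $O(T^2n^{-1/4})$.

Substitute them in $\min_{p\in\mathcal Q}S(p)/S_0$ and truncate the result to $[0,\kappa^{-1/3}]$, taking the value 0 if the denominator vanishes. By (28), this estimator has risk at most $CT^{-2k}+Cn^{-1/8}$. □

## References

[1] Aronow, P.M. and Lopatto, P. (2026) Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

[2] Brudnyi, A. (2016) Bernstein type inequalities for restrictions of polynomials to complex submanifolds of $\mathbb C^N$. arXiv:1612.08736.

[3] Butucea, C. and Matias, C. (2005) Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. *Bernoulli*, 11, 309-340.

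[4] Comte, F. (2004) Kernel deconvolution of stochastic volatility models. *J. Time Ser. Anal.*, 25, 563-582.

[5] Davydov, Yu.A. (1970) The invariance principle for stationary processes. *Theory Probab. Appl.*, 15, 487-498.

[6] Dedecker, J., Samson, A. and Taupin, M.-L. (2014) Estimation in autoregressive model with measurement error. *ESAIM Probab. Stat.*, 18, 277-307.

[7] Delaigle, A. and Hall, P. (2011) Estimation of observation-error variance in errors-in-variables regression. *Statist. Sinica*, 21, 1023-1063.

[8] Diederich, K. and Fornæss, J.E. (1982) A smooth curve in $\mathbb C^2$ which is not a pluripolar set. *Duke Math. J.*, 49, 931-936.

[9] Fan, J. and Truong, Y.K. (1993) Nonparametric regression with errors in variables. *Ann. Statist.*, 21, 1900-1925.

[10] Hairer, M. and Mattingly, J.C. (2011) Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*, 109-117, Birkhäuser.

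[11] Kotekal, S. (2024) Variance estimation in compound decision theory under boundedness. *Advances in Neural Information Processing Systems*, 37.

[12] Matias, C. (2002) Semiparametric deconvolution with unknown noise variance. *ESAIM Probab. Stat.*, 6, 271-292.

[13] Shen, Y., Gao, C., Witten, D. and Han, F. (2020) Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.*, 48, 3589-3618.

[14] Taylor, S.J. (1986) *Modelling Financial Time Series*. Wiley, Chichester.

[15] Wang, L., Brown, L.D., Cai, T.T. and Levine, M. (2008) Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.*, 36, 646-664.
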